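# Current HIV Incidence from a Single Cross-Sectional Survey with Informative and Misreported Prior Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional surveys estimate HIV incidence from a recency assay, and can be sharpened with participants' prior HIV tests. Existing estimators that use both assume that testing is unrelated to the time of infection, and they target current incidence only in a steady state. We show that the assay and the date of the last negative test, taken jointly, identify incidence at the moment of the survey without either assumption and without data on diagnosed people. We introduce nested nonparametric models of order $K=2,3,\dots$ that together approximate any positive continuous joint density of test and infection times. A suitably resolving assay with $K$ levels identifies the model of order $K$, and one with $K-1$ levels does not. One more level allows for false reports of a negative test, of unknown frequency and timing. For densities with $s$ derivatives, the minimax rate is $N^{-s/(2s+2K)}$ without false reports and $N^{-s/(2s+2K+1)}$ with them. We also give a root-$N$ asymptotically normal estimator for semiparametric submodels.

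## 1 Introduction

Effective HIV prevention has made placebo arms hard to justify, and cohorts are costly. Surveillance programs and prevention trials therefore estimate incidence from one cross-sectional sample, using a recent infection testing algorithm (RITA) (Kassanjee et al., 2012; Gao and Bannick, 2022). The PURPOSE 1 trial of lenacapavir, for example, obtained its background incidence in this way (Bekker et al., 2024). Counts of RITA-recent infections give only a weighted average of past incidence, so a steady state is usually assumed (Kaplan and Brookmeyer, 1999; McWalter and Welte, 2008).

Bannick et al. (2023) showed that prior HIV test results can greatly improve precision. They also identified the obstacles to using such results. People seek tests because they are at risk or newly infected. Diagnosed people may stay away from the survey, and antiretroviral therapy (ART) alters their assay results. Some of them report a negative test. Infection-triggered testing reduced the coverage of nominal 95% intervals to as little as 64% in their simulations, and self-reported tests gave a large bias in the HPTN 071 data.

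Other work addresses parts of this problem. Fellows et al. (2022) screen out diagnosed people and adjust the mean duration of recent infection (MDRI) using testing histories. Pan, Bannick and Gao (2024) derive an effective MDRI under selective attendance. Both assume constant incidence and a testing schedule independent of the time of infection. Bias from motivated testing has long been recognized (White et al., 2010).

In this paper, we show that these obstacles can be handled together. An undiagnosed person who tested negative $t$ years ago was infected within the last $t$ years. Increasing $t$ slightly admits infections of duration exactly $t$, whose assay distribution is known from calibration. The speed at which the observed assay distribution moves toward that known distribution shows how common such infections are. We can therefore estimate the distribution of infection durations, which earlier estimators fix by assumption, and follow it back to duration zero.

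We prove identification for a hierarchy of dependence models, show how many assay levels it takes, and find the minimax rate. To our knowledge, these are the first such results for current incidence under infection-dependent testing from a single survey.

The smallest of our models is that of quasi-independent truncation (Lynden-Bell, 1971; Woodroofe, 1985). Densities with three multiplicative factors on a triangle appear in Lee et al. (2015), and Wang, Ying and Xu (2025) treat dependent truncation using proxies for a confounder. In those problems the event time is observed, up to censoring. Here the infection time is never observed and is replaced by one noisy categorical measurement.

## 2 Methodology

We first describe the data and recall the existing estimators. Section 2.2 gives the model, the identification theorem and the estimator. Longer proofs are in the appendices.

Consider $N$ independent and identically distributed survey participants. Let $D_i$ indicate HIV infection. Let $Q_i=1$ if participant $i$ reports that their most recent test was negative and took place $T_i\le\tau$ time units ago, where the analyst chooses $\tau$. An HIV-positive participant has an unobserved infection duration $U_i$ and an assay result $X_i\in\{1,\dots,J\}$. A usual RITA has $J=2$, and further cutoffs on the same laboratory reading give more levels.

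A participant with $D_i=Q_i=1$ is *undiagnosed* if the report is true, in which case $U_i\le T_i$, and is a *misreporter* otherwise. Let $f(t,u)$, $0\le u\le t\le\tau$, be the sub-density of being undiagnosed with $(T_i,U_i)=(t,u)$. Let $c(t)$ be the sub-density of being a misreporter with $T_i=t$, and let $p_{neg}=\Pr(D_i=0,Q_i=1)>0$.

**Definition 1 (Current Incidence).** The current incidence is
$$\lambda=\frac1{p_{neg}}\int_0^\tau f(t,0)\,dt .$$

The numerator is the rate at which infections are occurring at the survey date. Provided that attendance and reporting do not jump at the instant of infection, $\lambda$ is the infection hazard among the people represented by HIV-negative participants with $Q_i=1$. Remark 2 covers the other HIV-negative participants.

### 2.1 The standard and enhanced estimators

For a binary RITA, let $\phi(u)$ be the probability of testing recent at duration $u$. The standard estimator of Kassanjee et al. (2012) divides the number of recent results by the number of HIV-negative participants and by the MDRI $\int_0^{T^*}\phi(u)\,du$, with a correction for false recency beyond a cutoff $T^*$. The enhanced estimator of Bannick et al. (2023) first reclassifies participants using their prior tests. Its assumptions imply that $c=0$ and that $f(t,u)$ does not depend on $u$. We remove both restrictions.

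### 2.2 Allowing prior testing to depend on infection

#### 2.2.1 A model for testing and infection times

**Assumption 1 (Calibrated Assay).** Among undiagnosed participants, $\Pr(X_i=j\mid T_i,U_i=u)=\phi_j(u)$ is known. Either there are no misreporters, and we set $\nu=0$, or their assay results have known probabilities $\beta_j>0$ whatever date they report, and we set $\nu=1$.

Among participants with $D_i=Q_i=1$, the observed sub-density of $(T_i,X_i)$ is then
$$y_j(t)=\int_0^t\phi_j(u)f(t,u)\,du+c(t)\beta_j. \tag{1}$$
We assume nothing about the attendance, treatment or assay results of people who disclose a diagnosis.

**Assumption 2 (Dependence of Order $K$).** The density $f$ belongs to the class $\mathcal M_K$ of functions with
$$\log f(t,u)=p_t(u)+\sigma(u)+\pi(t-u), \tag{2}$$
where $\log f$, $\sigma$ and $\pi$ are continuously differentiable, and $p_t$ is a polynomial of degree less than $d$ whose coefficients are unknown functions of $t$. For $K=2$, we take $d=1$ and $\pi=0$. For $K\ge3$, we take $d=K-2$.

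Thus $\mathcal M_K$ has $K$ unknown functions. In $\mathcal M_3$ we have $f(t,u)=g(t)S(u)H(t-u)$, and each factor has an interpretation.

- $g(t)$ contains the distribution of test dates and any unmeasured association between a person's risk and testing habits.
- $S(u)$ contains the calendar trend in infections and the probability of escaping triggered diagnosis, death or non-attendance for $u$ time units.
- $H(t-u)$ lets risk depend on the time since the last test, as when people test during an episode of exposure.

The class $\mathcal M_2$ omits $H$. The infection-triggered mechanism simulated by Bannick et al. (2023) has the form $g(t)S(u)$, as does the stop-when-positive mechanism of Pan et al. (2024). For $K\ge4$, trends and triggered testing may also differ between frequent and infrequent testers. By the Weierstrass theorem applied to $\log f$, every positive continuous $f$ is a uniform limit of members of $\bigcup_K\mathcal M_K$.

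#### 2.2.2 Characteristics of the assay

**Assumption 3 (Resolution of Order $K$).** There are scores $\ell=(\ell_0,\dots,\ell_{K-1}):\{1,\dots,J\}\to\mathbb R^K$, with $\sum_j\beta_j\ell(j)=0$ if $\nu=1$, whose response
$$\psi(u)=\sum_j\ell(j)\phi_j(u)$$
is infinitely differentiable on $[0,\tau]$. For every $a\ne0$, the function $a^\top\psi$ has fewer than $K$ zeros in $[0,\tau]$, counting multiplicity.

This says that $\psi$ is an extended Chebyshev system (Karlin and Studden, 1966), and it concerns only the calibration curves. For $K=2$ and $\nu=0$, it holds for every smooth binary RITA with $\phi'<0$.

For general $K$, it holds with $J=K+\nu$ levels under a multinomial logistic calibration $\phi_j(u)\propto e^{a_j+b_ju}$ with distinct slopes, when $\beta_j=\phi_j(u_\infty)$ for some long duration $u_\infty>\tau$. Indeed, a nonzero combination of $J$ exponentials has at most $J-1$ real zeros, and if $\nu=1$ one of them is $u_\infty$.

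**Remark 1.** Our identification and estimation results use $\beta$ only to ensure that the scores have mean zero among misreporters. If detectable ART is a separate level with score zero, the fraction of misreporters on ART need not be known.

#### 2.2.3 Identification of current incidence

The simplest case has a closed form and needs little smoothness.

**Proposition 1.** *Let $\nu=0$ and $f(t,u)=g(t)S(u)$, with $g,S$ positive and continuous. Consider a binary RITA with $\phi$ continuous and nonincreasing, and $\phi(u)<\phi(0)$ for $u>0$. Let $y_+=y_1+y_2$, and let $r(t)$ be the proportion testing recent among undiagnosed participants with $T_i=t$. Then, for $0<u\le t$,*
$$f(t,u)=y_+(t)\,\eta(u)\exp\Big\{-\int_u^t\eta(v)\,dv\Big\},\qquad \eta=\frac{r'}{\phi-r}. \tag{3}$$

*Proof.* Put $M(t)=\int_0^tS$. Then $rM=\int_0^t\phi S$, so $r>\phi$ and $r'=(\phi-r)S/M$ for $t>0$. Hence $\eta=(\log M)'$. Since $y_+=gM$, we have $f(t,u)=y_+(t)S(u)/M(t)$, which is (3). ∎

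Letting $u\downarrow0$ in (3) gives $\lambda$. This is the product-limit formula for truncated data, with the reverse hazard $\eta$ recovered from one binary result per person. The general result is as follows.

**Theorem 1 (Identification).** *Let $K\ge2$, and let Assumptions 1 and 2 hold.*

*(a) Under Assumption 3, the distribution of the observed data determines $f$, and hence $\lambda$.*

*(b) If the assay has $K-1+\nu$ levels and resolution of order $K-1$, then $\lambda$ is not identified.*

For example, four resolving levels identify current incidence under the simultaneous presence of an unknown trend, triggered testing, unmeasured risk, episodic risk, selective attendance of diagnosed people and false reports. The trend cannot be separated from triggered testing, since both enter $S$, but $\lambda$ does not require this. See Appendices A and B for the proof.

#### 2.2.4 Incidence estimation

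Fix an integer $s\ge1$ and a constant $L$. Let $\mathcal F$ consist of those $f\in\mathcal M_K$ for which $\log f$, $\sigma$ and $\pi$ have $C^s$ norm at most $L$. Let $\mathcal P$ be the set of distributions satisfying (1) with $f\in\mathcal F$, $0\le c\le\nu L$ and $p_{neg}\ge1/L$. Define
$$\hat Y(t)=\frac1N\sum_iD_iQ_iI(T_i\le t)\,\ell(X_i),\qquad Y_f(t)=\int_0^t\!\!\int_0^v\psi(u)f(v,u)\,du\,dv .$$
Misreporters contribute zero on average, so $E\hat Y=Y_f$.

Let $h=N^{-1/(2s+2K+\nu)}$ and $I_k=[(k-1)h,kh]\cap[0,\tau]$, and put
$$\|G\|_h=h^{-(s+K+1)}\max_{k}\;k^{-7/8}\sup_{t,v\in I_k}|G(t)-G(v)|. \tag{4}$$
Choose $\hat f$ from a countable, uniformly dense subset of $\mathcal F$ so that $\|\hat Y-Y_{\hat f}\|_h$ is within 1 of its infimum. The estimator is
$$\hat\lambda=\frac{\int_0^\tau\hat f(t,0)\,dt}{\max\{N^{-1}\sum_i(1-D_i)Q_i,\ 1/L\}}. \tag{5}$$

## 3 Precision and Sensitivity

### 3.1 The optimal rate

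**Theorem 2 (Minimax Rate).** *Let $K\ge2$, $s\ge1$ and $\nu\in\{0,1\}$.*

*(a) Under Assumptions 1–3, there is a constant $C$ such that*
$$\sup_{\mathcal P}E\big\{|\hat\lambda-\lambda|+\|\hat f-f\|_\infty\big\}\le C\,N^{-s/(2s+2K+\nu)} .$$

*(b) Consider any assay, with any finite number of levels, whose $\phi_j$ are positive and infinitely differentiable on $[0,\tau]$. If $L$ is large enough, there is a constant $C$ such that, for all large $N$, every estimator $\tilde\lambda$ satisfies*
$$\sup_{\mathcal P}E|\tilde\lambda-\lambda|\ge C^{-1}N^{-s/(2s+2K+\nu)} .$$

Each unknown function in (2) thus costs one assay level and adds two to the denominator of the exponent. Misreporting costs one level and adds one. By (b), further levels with smooth positive calibration curves cannot improve the rate. See Appendix C for the proof.

**Remark 2.** Consider HIV-positive participants who report neither a diagnosis nor a test within $\tau$. Suppose that those with $U_i\le\tau$ have duration sub-density $Af(\tau,u)$ for an unknown $A$, as they do if the form $g(t)S(u)$ extends to them. Suppose also that a binary RITA has test-recent function $\phi$ for them and a known false recent rate $\beta^*$ for the rest of the group. The mean of (recent indicator $-\,\beta^*$) times the group indicator is then $A\int_0^\tau(\phi(u)-\beta^*)f(\tau,u)\,du$, which determines $A$ when the integral is nonzero. Adding $Af(\tau,0)$ to the numerator of $\lambda$ and dividing by $\Pr(D_i=0)$ gives the incidence for all HIV-negative participants. Its plug-in estimator has the rate in (a), in probability.

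**Remark 3.** Suppose that $\phi$ and $\beta$ are estimated with uniform error $O_P(h^{s+K})$, and that the scores are recentered at the estimate of $\beta$. Increments of $\hat Y$ and $Y_f$ over each $I_k$ then change by $O_P(h^{s+K+1})$, uniformly in $k$ and $f$. This is $O_P(1)$ in (4), so the rate in (a) holds in probability. In particular, root-$N$ calibration suffices.

### 3.2 Root-$N$ inference

The slow rate comes from leaving $\sigma$ and $\pi$ unrestricted. Let $K\in\{2,3\}$, and suppose instead that
$$\log f(t,u)=\gamma(t)+\theta_0^\top b(t,u). \tag{6}$$
Each component of $b$ is a known $C^1$ function of the form $\sigma(u)+\pi(t-u)$, with $\pi=0$ if $K=2$. No nontrivial combination of the components is a function of $t$ alone. The point $\theta_0$ is interior to a compact set $\Theta$, while $\gamma$ and $c$ are arbitrary bounded measurable functions.

Choose the basis of scores so that $\psi_0>0$, which is possible for any Chebyshev system (Karlin and Studden, 1966). Put
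$$r(t,\theta)=\frac{\int_0^t\psi(u)e^{\theta^\top b(t,u)}du}{\int_0^t\psi_0(u)e^{\theta^\top b(t,u)}du},\qquad \Omega(t,\theta)=\int_0^t\psi_0(u)e^{\theta^\top\{b(t,u)-b(t,0)\}}du .$$
Following the integrated moment method of Domínguez and Lobato (2004), let $\hat\theta$ minimize $\int_0^\tau|G_N(t,\theta)|^2dt$ over $\Theta$, where
$$G_N(t,\theta)=\frac1N\sum_iD_iQ_iI(T_i\le t)\{\ell(X_i)-r(T_i,\theta)\ell_0(X_i)\}.$$

Fix $t_1>0$ with $p_1=\Pr(D_i=0,Q_i=1,T_i\ge t_1)>0$. Let $\lambda_1=p_1^{-1}\int_{t_1}^\tau f(t,0)\,dt$ be the current incidence among people last tested between $t_1$ and $\tau$ ago. PURPOSE 1 used an exclusion of this kind, with $t_1$ equal to three months. Define
$$\hat\lambda_1=\frac{\sum_iD_iQ_iI(T_i\ge t_1)\,\ell_0(X_i)/\Omega(T_i,\hat\theta)}{\sum_i(1-D_i)Q_iI(T_i\ge t_1)} .$$
Weighting cases by their time since a negative test goes back to Karon et al. (2008). Here the weight is the inverse of an effective MDRI whose dependence on testing behavior and trend is learned from the survey.

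**Theorem 3 (Asymptotic Normality).** *Under Assumptions 1 and 3 and model (6), $\sqrt N(\hat\lambda_1-\lambda_1)$ converges to a centered normal distribution. Its variance is that of the influence function (D.1).*

No separate identification or rank condition is needed, whatever the dimension of $b$ (Appendix D).

### 3.3 Assumptions of the three estimators

**Table 1.** Assumptions required (✓) and not required (×) to estimate current incidence.

| Assumption | Standard | Enhanced | Proposed |
|---|---|---|---|
| Constant recent incidence | ✓ | ✓ | × |
| Restriction on testing and infection times | × | Independence | Order $K$ |
| Diagnosed people attend representatively | ✓ | ✓ | × |
| Calibration valid after diagnosis | ✓ | ✓ | Misreporters only |
| Reported test results correct | × | ✓ | × if $\nu=1$ |
| Test dates of undiagnosed people correct | × | ✓ | ✓ |
| Number of assay levels | 2 | 2 | $K+\nu$ |

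## 4 Illustration

We give an example that can be solved exactly. Let $\tau=2$ years and $\phi(u)=e^{-2u}$, and let test dates be uniform among HIV-negative participants. Suppose that infection triggers a test at rate one per year and that diagnosed people do not attend. With constant incidence, $f(t,u)=\lambda p_{neg}e^{-u}/2$.

An estimator that corrects the MDRI only for routine testing divides the number of recent results by $\sum_i(1-D_i)Q_i\int_0^{T_i}\phi$. Its limit is
$$\lambda\,\frac{\int_0^2\int_0^te^{-3u}\,du\,dt}{\int_0^2\int_0^te^{-2u}\,du\,dt}\approx0.74\,\lambda .$$

The observable functions in Proposition 1 are $y_+(t)=\lambda p_{neg}(1-e^{-t})/2$ and $r(t)=(1+e^{-t}+e^{-2t})/3$. They give $\eta(t)=e^{-t}/(1-e^{-t})$. Formula (3) then yields $f(t,0)=y_+(t)/(1-e^{-t})=\lambda p_{neg}/2$. This recovers $\lambda$ without knowledge of the rate or the form of triggered testing.

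## 5 Discussion

Prior test dates were brought into cross-sectional estimation to improve precision, at the cost of extra assumptions. We have shown that they can also be used to remove assumptions. Together with an assay, they identify current incidence from undiagnosed participants, even when infection drives testing and the epidemic is changing.

This robustness is expensive. For $s=K=2$ and no misreporting, the best possible rate is $N^{-1/4}$. The estimator (5) requires $s$ and $L$, and its role is to establish what is attainable. At present survey sizes we would use Theorem 3 with a low-dimensional $b$, and enlarge $b$ as a sensitivity analysis. We have not studied finite-sample performance.

Three substantive assumptions remain. The dependence must have finite order, and Theorem 1(b) shows that a restriction of this kind is needed. The calibration must apply to the population surveyed and must resolve durations throughout $[0,\tau]$. Finally, undiagnosed participants must date their last negative test correctly. Errors in that date blur the boundary $U_i\le T_i$ on which identification rests, and are not covered here.

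## Appendix A. A Stability Inequality

Throughout, $C$ denotes a constant that may change between lines. A continuous $W:[0,1]\to\mathbb R^n$ is a *Chebyshev system* if $\det[W(x_1),\dots,W(x_n)]\ne0$ whenever $x_1<\dots<x_n$. By connectedness, this determinant has constant sign. The first lemma is a standard type of consequence.

**Lemma 1.** *Let $W$ be a Chebyshev system. Let $d\ge1$ and $\Gamma\subset\{0,1\}$ satisfy $d+|\Gamma|=n$. Then the vectors $\int_0^1W(x)x^i\,dx$, $0\le i<d$, and $W(e)$, $e\in\Gamma$, form a basis of $\mathbb R^n$.*

*Proof.* Suppose that $\int Wp+\sum_e\alpha_eW(e)=0$ with $\deg p<d$. If $p\ne0$, cut $(0,1)$ into $d$ consecutive open intervals $A_i$ containing no zero of $p$. By multilinearity, the determinant of the vectors $\int_{A_i}W|p|$ and $W(e)$, in their natural order, is an integral of determinants of one strict sign. These vectors are therefore independent. The supposed relation has coefficients $\pm1$ on the $d$ integrals, a contradiction. So $p=0$, and then every $\alpha_e=0$ because the $W(e)$ are independent. ∎

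Let $P_m$ be the Legendre polynomial on $[0,1]$, so that $P_m(1)=1$ and $P_m(1-x)=(-1)^mP_m(x)$. For $m\ge1$, define
$$(\Lambda_mz)(t)=\frac d{dt}\int_0^tP_m(u/t)z(u)\,du=z(t)-\int_0^1xP_m'(x)z(tx)\,dx. \tag{A.1}$$
This operator is bounded on $C^s$. Like the cordial Volterra operators of Vainikko (2009), it is diagonal on monomials.

**Lemma 2.** *The operator $\Lambda_m$ annihilates polynomials of degree less than $m$. If $z\in C^1[0,t_0]$ and $q=\Lambda_mz$, then $q(0)=0$ and*
$$\min_{\deg\Pi<m}\ \sup_{[0,t_0]}|z-\Pi|\le C_m\sup_{t\le t_0}\Big\{|q(t)|+\Big|\int_0^t\frac{q(v)}v\,dv\Big|\Big\},$$
*where $C_m$ does not depend on $t_0$.*

*Proof.* Rodrigues' formula gives
$$\int_0^1P_m(x)x^k\,dx=\frac{k(k-1)\cdots(k-m+1)}{(k+1)\cdots(k+m+1)}.$$
Hence $\Lambda_mt^k=\mu(k)t^k$, with $\mu(k)=\prod_{i=0}^{m-1}(k-i)/(k+i+2)$. This proves the first claim and gives $q(0)=\mu(0)z(0)=0$.

Write $1/\mu(k)=1+\sum_{i=0}^{m-1}\alpha_i/(k-i)$, and define
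$$(Rq)(t)=q(t)+\alpha_0\int_0^t\frac{q(v)}v\,dv-\sum_{i=1}^{m-1}\alpha_it^i\int_t^{t_0}\frac{q(v)}{v^{i+1}}\,dv .$$
Checking on monomials shows that $z-R\Lambda_mz$ is a polynomial of degree less than $m$ whenever $z$ is a polynomial. The $i$th term in the last sum is at most $|\alpha_i|\sup|q|/i$ in absolute value, so the inequality holds for polynomials. Both sides are continuous in the $C^1$ norm of $z$, because $|q(v)/v|\le\sup|q'|$. Polynomials are dense in $C^1$. ∎

The next lemma is the main step. Its weight $w$ is arbitrary, which will let us compare two densities that are far apart.

**Lemma 3 (Stability).** *Let Assumption 3 hold, and let $\delta(t,u)=p_t(u)+\sigma(u)+\pi(t-u)$ have the form in Assumption 2. Suppose that $w(t,u)\ge1/L'$ and that $w,\delta,\sigma,\pi$ have $C^s$ norm at most $L'$. Put*
$$Y(t)=\int_0^t\!\!\int_0^v\psi(u)w(v,u)\delta(v,u)\,du\,dv .$$
*There are $C,h_0>0$, depending only on $K,s,L',\tau,\psi$, such that for every $0<h\le h_0$,*
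$$\|\delta\|_\infty\le C\,\mathcal E,\qquad\text{where }\mathcal E=h^s(1+\|Y\|_h).$$

*Proof.* **Step 1: rescaling.** By Assumption 3, the Wronskian of $\psi$ at zero is nonzero. After a fixed linear change of scores, $\psi_j(u)=u^ja_j(u)$ with $a_j$ smooth and $a_j(0)=1$, for $0\le j<K$. Define
$$W_j(t,x)=x^ja_j(tx)w(t,tx),\qquad V_j(t)=\int_0^1W_j(t,x)\delta(t,tx)\,dx=t^{-j-1}Y_j'(t).$$
Then $V$ is bounded in $C^s[0,\tau]$, and $W$ is bounded in $C^1$. Direct differentiation gives
$$|\partial_xW(t,x)-\partial_xW(0,x)|\le Ct. \tag{A.2}$$

For $t>0$, $W(t,\cdot)$ is a Chebyshev system by Assumption 3. The same is true at $t=0$, where $W_j=w(0,0)x^j$. Let $B(t)$ be the $K\times K$ matrix with columns $\int_0^1W(t,x)x^i\,dx$ for $i<d$, then $W(t,1)$, and, if $K\ge3$, $W(t,0)$. It is invertible by Lemma 1.

The admissible weights have compact closure in the uniform norm, and that closure consists of positive continuous functions. Since $\det B$ is continuous and nonzero in $(t,w)$ on this compact set, it is bounded away from zero. Thus $B^{-1}$ is bounded in $C^1[0,\tau]$, uniformly in $w$.

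**Step 2: eliminating $p_t$.** Let $m$ range over $\{d,\dots,K-1\}$, which has one element if $K=2$ and two otherwise. There is a unique vector $\omega_m(t)$, bounded in $C^1$, such that $k_m(t,x)=\omega_m(t)^\top W(t,x)$ satisfies
$$\int_0^1k_m(t,x)x^i\,dx=0\ \ (i<d),\qquad k_m(t,1)=1,\qquad k_m(t,0)=(-1)^m\ \ (\text{if }K\ge3).$$
By uniqueness, $k_m(0,\cdot)=P_m$. The moment conditions remove $p_t$, so
$$F_m(t):=t\,\omega_m(t)^\top V(t)=\int_0^t\{k_m(t,u/t)\sigma(u)+k_m(t,1-u/t)\pi(u)\}\,du .$$

Put $z_m=\sigma+(-1)^m\pi$, $q_m=\Lambda_mz_m$ and $|z|=\max_m|z_m|=|\sigma|+|\pi|$. Each $q_m$ is bounded in $C^s$. If $k_m$ were replaced by $P_m$, the derivative of the last integral would be $q_m$.

The difference $\rho_m=k_m-P_m$ vanishes at $x=1$, and also at $x=0$ when $\pi$ is present, so it contributes no boundary term on differentiation. Moreover $|\partial_t\rho_m|\le C$, and $|\partial_x\rho_m|\le Ct$ by (A.2). The total $t$-derivatives of $\rho_m(t,u/t)$ and $\rho_m(t,1-u/t)$ are therefore bounded. Hence
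$$|F_m'(t)-q_m(t)|\le C\int_0^t|z|. \tag{A.3}$$

**Step 3: choosing the representation of $\delta$.** Subtracting a polynomial of degree less than $m$ from $z_m$ changes $\sigma(u)+\pi(t-u)$ by a polynomial in $u$ of degree less than $d$. This is immediate except for the monomial $u^d$ in $z_{K-1}$ when $K\ge3$. That monomial contributes $\{u^d-(u-t)^d\}/2$, which also has degree less than $d$.

Such changes can be absorbed in $p_t$. They leave $\delta$, $F_m$ and $q_m$ unchanged, and (A.3) holds with the same constant. Let $t_0\le\tau$ be a number to be fixed below, and let $h\le h_0=t_0/3$. By Lemma 2, we may assume that
$$Z:=\sup_{[0,t_0]}|z|\le C\max_m\sup_{t\le t_0}\Big\{|q_m(t)|+\Big|\int_0^t\frac{q_m(v)}v\,dv\Big|\Big\}. \tag{A.4}$$
Until $t_0$ is fixed, constants do not depend on it.

**Step 4: local averages.** Let $\kappa$ be smooth and supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,s$. Put $\mathcal Ag(t)=\int\kappa(v)g(t-hv)\,dv$. For $t\ge2h$, the oscillation of $Y$ on $[t-h,t]$ is at most $Ch^{K+1}(t/h)^{7/8}\mathcal E$.

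We have $F_m=\sum_j\omega_{mj}t^{-j}Y_j'$ and $V_j=t^{-j-1}Y_j'$. Two integrations by parts bound $|\mathcal AF_m'(t)|$ by $Ch^{-2}t^{1-K}$ times that oscillation. One bounds $|\mathcal AV(t)|$ by $Ch^{-1}t^{-K}$ times it. Since $K\ge2$,
$$|\mathcal AF_m'(t)|\le C\mathcal E(h/t)^{1/8},\qquad|\mathcal AV(t)|\le C\mathcal E\qquad(t\ge2h). \tag{A.5}$$

Taylor's theorem gives $|q_m-\mathcal Aq_m|\le Ch^s$. Applied to an antiderivative of $q_m$, it also shows that $q_m-\mathcal Aq_m$ is the derivative of a function bounded by $Ch^{s+1}$. Integration by parts then gives
$$\Big|\int_{2h}^t\frac{(q_m-\mathcal Aq_m)(v)}v\,dv\Big|\le Ch^s .$$
By (A.3) and (A.5), $|\mathcal Aq_m(t)|\le C\mathcal E(h/t)^{1/8}+C\int_0^t|z|$. Consequently,
$$|q_m(t)|\le C\mathcal E+C\int_0^t|z|\qquad(2h\le t\le\tau), \tag{A.6}$$
$$\Big|\int_{2h}^t\frac{q_m(v)}v\,dv\Big|\le C(\mathcal E+t_0Z)\qquad(2h\le t\le t_0). \tag{A.7}$$

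**Step 5: closing the estimate.** The Taylor polynomial of $q_m$ at zero, of degree $s-1$, has no constant term and differs from $q_m$ by at most $Ct^s$. By (A.6), it is bounded by $C(\mathcal E+hZ)$ on $[2h,3h]$. Equivalence of norms on polynomials in $t/h$ gives
$$|q_m(t)|\le C(t/h)(\mathcal E+hZ)\qquad(t\le2h).$$
Together with (A.4), (A.6) and (A.7), this yields $Z\le C(\mathcal E+t_0Z)$. Fix $t_0$ so that $Ct_0\le1/2$. Then $Z\le C\mathcal E$.

For $t\ge t_0$, (A.1) and (A.6) give $|z(t)|\le C\mathcal E+C\int_0^t|z|$. By Gronwall's inequality, $|\sigma|+|\pi|\le C\mathcal E$ on $[0,\tau]$.

Finally, $|V-\mathcal AV|\le Ch^s$, so (A.5) gives $|V|\le C\mathcal E$ on $[2h,\tau]$. The same Taylor argument extends this bound to $[0,2h]$. Hence $|\int_0^1W(t,x)p_t(tx)\,dx|\le C\mathcal E$. As $B^{-1}$ is bounded, every coefficient of $x\mapsto p_t(tx)$ is at most $C\mathcal E$ in absolute value. Thus $\|\delta\|_\infty\le C\mathcal E$. ∎

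For $f,\tilde f\in\mathcal F$, take $\delta=\log\tilde f-\log f$ and $w=\int_0^1f^{1-a}\tilde f^{\,a}\,da$. Then $\tilde f-f=w\delta$ exactly, and Lemma 3 gives
$$\|\tilde f-f\|_\infty\le Ch^s\big(1+\|Y_{\tilde f}-Y_f\|_h\big). \tag{A.8}$$

## Appendix B. Proof of Theorem 1

**(a)** Any two members of $\mathcal M_K$ lie in $\mathcal F$ for $s=1$ and some $L$. If they give the same observed distribution, then $Y_f=Y_{\tilde f}$. Let $h\to0$ in (A.8).

**(b)** Now $\psi$ has $K-1$ components. Start from a small constant $f=f_0$ and $c=\nu f_0$. The scores span all functions of the level if $\nu=0$, and all those with $\beta$-mean zero if $\nu=1$. It suffices to find $\tilde f\in\mathcal M_K$, arbitrarily close to $f_0$, with
$$\int_0^t\psi(u)\{\tilde f(t,u)-f_0\}\,du=0\ \text{ for all }t,\qquad\int_0^\tau\tilde f(t,0)\,dt\ne\tau f_0. \tag{B.1}$$
Indeed, (1) is then unchanged if $\nu=0$. If $\nu=1$, it changes by a small multiple of $\beta$, which can be absorbed in $c$.

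For $K=2$, the scalar $\psi$ has no zero. For small $\epsilon>0$, take
$$\tilde f(t,u)=f_0e^{-\epsilon u}\int_0^t\psi(v)\,dv\Big/\int_0^t\psi(v)e^{-\epsilon v}\,dv .$$
Then $\tilde f(t,0)>f_0$ for $t>0$, and (B.1) holds.

For $K\ge3$, fix $0<\epsilon<\tau/2$. Let $\mathcal X$ be the Banach space of $C^2$ functions on $[0,\tau]$ that vanish on $[0,\tau-\epsilon]$. Choose a nondecreasing $A\in\mathcal X$ with $A(\tau)=1$. For small $(a,\gamma,Z)\in\mathbb R\times\mathcal X^d\times\mathcal X$, the function
$$\tilde f(t,u)=f_0\exp\Big\{\sum_{i<d}\gamma_i(t)u^i\Big\}\{1+aA'(u)\}\{1+Z'(t-u)\}$$
belongs to $\mathcal M_K$. Note that $A'(u)Z'(t-u)=0$.

The map sending $(a,\gamma,Z)$ to $\int_0^t\psi(u)(\tilde f/f_0-1)\,du$ is continuously differentiable into $\mathcal X^{K-1}$, as is seen by substituting $v=t-u$ in the term containing $Z'$. Let $M(t)$ have columns $\int_0^t\psi(u)u^i\,du$, $i<d$. The derivative of the map at zero is
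$$M(t)\gamma(t)+\psi(0)Z(t)+\int_0^t\psi'(t-v)Z(v)\,dv+a\Big\{\psi(t)A(t)-\int_0^t\psi'A\Big\}.$$
By Lemma 1, $[M(t),\psi(0)]$ is invertible on $[\tau/2,\tau]$. The derivative in $(\gamma,Z)$ is thus a Volterra operator of the second kind with smooth coefficients, and is an isomorphism. The implicit function theorem gives a curve $a\mapsto(\gamma_a,Z_a)$ along which the first condition in (B.1) holds.

By Gronwall's inequality, the tangent $(\dot\gamma,\dot Z)$ at $a=0$ is uniformly bounded, independently of $\epsilon$. Evaluating the linearized equation at $\tau$ gives
$$M(\tau)\dot\gamma(\tau)+\psi(0)\dot Z(\tau)+\psi(\tau)=O(\epsilon).$$
Take $n\ne0$ orthogonal to the columns of $M(\tau)$. Both $n^\top\psi(0)$ and $n^\top\psi(\tau)$ are nonzero by Lemma 1. The derivative of $\int_0^\tau\tilde f(t,0)\,dt/f_0$ along the curve is
$$\int_0^\tau\dot\gamma_0+\dot Z(\tau)=-\frac{n^\top\psi(\tau)}{n^\top\psi(0)}+O(\epsilon).$$
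This is nonzero for small $\epsilon$, which proves (B.1). ∎

## Appendix C. Proof of Theorem 2

### C.1 Upper bound

Let $n_k$ count participants with $D_i=Q_i=1$ and $T_i\in I_k$. By (1), $En_k\le CNkh^{2-\nu}$. Since $n_k$ is binomial and $Nh^{2-\nu}\ge1$, we have $En_k^2\le C(Nkh^{2-\nu})^2$.

Symmetrize $\hat Y-Y_f$ with independent random signs and order the observations by $T_i$. Given the data, the partial sums form a martingale with bounded increments. Doob's and Khintchine's inequalities give
$$E\sup_{t,v\in I_k}\big|(\hat Y-Y_f)(t)-(\hat Y-Y_f)(v)\big|^4\le\frac{C\,En_k^2}{N^4}\le Ck^2h^{4(s+K+1)} .$$
Therefore $E\|\hat Y-Y_f\|_h^4\le C\sum_kk^{2-7/2}\le C$, uniformly over $\mathcal P$.

By construction, $\|Y_{\hat f}-Y_f\|_h\le2\|\hat Y-Y_f\|_h+1$. So (A.8) gives $E\|\hat f-f\|_\infty\le Ch^s$ when $h\le h_0$, and boundedness of $\mathcal F$ covers the remaining $N$. The denominator of (5) is at least $1/L$ and has mean absolute error at most $N^{-1/2}$. Part (a) follows.

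### C.2 Lower bound

We construct two densities that differ at $u=0$ but have the same moments in $u$, up to order $K-2$, for every $t$.

Let $\zeta$ be smooth, equal to one on $(-\infty,1/4]$ and zero on $[1,\infty)$, with $\int_0^1\zeta(v)v^i\,dv=0$ for $0\le i<K$. Let $\iota=1$ if $K$ is odd and $\iota=0$ otherwise. For $\xi\ge0$ and $x\in[0,1]$, put
$$A(\xi,x)=\{1+\epsilon\zeta(\xi x)\}\{1+\iota\epsilon\zeta(\xi-\xi x)\}.$$
Choose a polynomial $\Pi_\xi$ of degree less than $d$ such that
$$\int_0^1x^iA(\xi,x)e^{\Pi_\xi(x)}\,dx=\int_0^1x^i\,dx\qquad(i<d). \tag{C.1}$$
A solution is unique, because (C.1) is the stationarity condition of the strictly convex function $\int(Ae^\Pi-\Pi)$.

At $\epsilon=0$, the solution is zero and the Jacobian is the Hilbert matrix. For small $\epsilon$, the implicit function theorem gives a solution smooth in $(\xi,\epsilon)$ for $\xi\in[0,3]$. Its coefficients and their first $s$ derivatives in $\xi$ are $O(\epsilon)$. For $\xi\le1/4$, $A$ is constant and $Ae^{\Pi_\xi}=1$. For $\xi\ge2$, the two copies of $\zeta$ do not overlap, and their vanishing moments give $\Pi_\xi=0$.

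Take a small constant $f_0$, and set $p_{neg}=1/2$, $c=\nu f_0$ and $\epsilon=\epsilon_0h^s$. Define
$$f_1(t,u)=f_0\,A(t/h,u/t)\exp\{\Pi_{t/h}(u/t)\}.$$
Let $f_2=f_0$ if $K=2$ or $K$ is odd, and let $f_2(t,u)=f_1(t,t-u)$ otherwise. Both have the form (2). The perturbations of their logarithms, and of the components $\sigma$ and $\pi$, have $C^s$ norm $O(\epsilon h^{-s})=O(\epsilon_0)$. So both lie in $\mathcal F$ when $L$ is large and $\epsilon_0$ is small.

By (C.1), $\Delta=f_1-f_2$ is orthogonal on $[0,t]$ to polynomials in $u$ of degree less than $d$. For $K\ge3$, it is also orthogonal to $(u-t/2)^{K-2}$. Indeed, for odd $K$, $\Delta$ is symmetric about $t/2$ by uniqueness in (C.1), and for even $K\ge4$ it is antisymmetric. In every case, $\Delta$ annihilates polynomials of degree at most $K-2$. In particular $f_1$ and $f_2$ have equal mass, so the rest of the observed distribution can be taken to be common to both.

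Taylor expansion of $\phi_j$ now gives
$$\Big|\int_0^t\phi_j(u)\Delta(t,u)\,du\Big|\le\begin{cases}C\epsilon t^K,&t\le2h,\\ C\epsilon h^{K+1},&t>2h.\end{cases}$$
In the second case, $\Delta$ is a combination of $\epsilon\zeta(u/h)$ and $\epsilon\zeta((t-u)/h)$, and we used the $K$ vanishing moments of $\zeta$.

Under both distributions, $y_j(t)\ge t^{1-\nu}/C$. Their squared Hellinger distance is therefore at most
$$C\epsilon^2\Big\{\int_0^{2h}t^{2K-1+\nu}dt+h^{2K+2}\int_{2h}^\tau t^{\nu-1}dt\Big\}\le C\epsilon^2h^{2K+\nu}=\frac{C\epsilon_0^2}N .$$
For small $\epsilon_0$, the two samples of size $N$ have total variation distance at most $1/2$.

On the other hand, $\Delta(t,0)=f_0\epsilon$ for $t\ge2h$, and $|\Delta|\le C\epsilon$ everywhere. The two incidences thus differ by $2f_0\epsilon\{\tau+O(h)\}$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) bounds the larger of the two risks below by a fixed multiple of this difference. Part (b) follows. ∎

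## Appendix D. Proof of Theorem 3

The function $r$ and its first two $\theta$-derivatives are bounded. Hence $G_N$ and $\partial_\theta G_N$ converge uniformly in $(t,\theta)$ to their expectations $G$ and $\partial_\theta G$. Here
$$G(t,\theta)=\int_0^t\Big\{\int_0^v\psi_0(u)f(v,u)\,du\Big\}\{r(v,\theta_0)-r(v,\theta)\}\,dv,$$
and the first factor in the integrand is positive. Define
$$f_\theta(t,u)=e^{\theta^\top b(t,u)}\Big/\int_0^1\psi_0(tx)e^{\theta^\top b(t,tx)}\,dx .$$
Then $f_\theta\in\mathcal M_K$ and $\int_0^t\psi f_\theta\,du=t\,r(t,\theta)$.

If $G(\cdot,\theta)=0$, then $r(\cdot,\theta)=r(\cdot,\theta_0)$, and (A.8) gives $f_\theta=f_{\theta_0}$. So $(\theta-\theta_0)^\top b$ depends only on $t$, and $\theta=\theta_0$. Compactness now gives consistency of $\hat\theta$.

Let $\dot G(t)=\partial_\theta G(t,\theta_0)$. If $\dot G(t)a=0$ for all $t$, then $\int_0^t\psi f_{\theta_0}\delta\,du=0$ for all $t$, where $\delta=a^\top\partial_\theta\log f_{\theta_0}$. Lemma 3 with $s=1$, $w=f_{\theta_0}$ and $h\to0$ gives $\delta=0$, so $a=0$. Thus $\Sigma=\int_0^\tau\dot G^\top\dot G\,dt$ is positive definite.

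The norm of $G_N(\cdot,\theta_0)$ in $L^2[0,\tau]$ is $O_P(N^{-1/2})$. Expanding the first-order condition gives $\hat\theta-\theta_0=N^{-1}\sum_i\xi_i+o_P(N^{-1/2})$, where
$$\xi_i=-D_iQ_i\,\Sigma^{-1}\Big\{\int_{T_i}^\tau\dot G(t)^\top dt\Big\}\{\ell(X_i)-r(T_i,\theta_0)\ell_0(X_i)\}.$$

Let $\mu(\theta)=E\{D_iQ_iI(T_i\ge t_1)\ell_0(X_i)/\Omega(T_i,\theta)\}$. By (1) and (6), $\mu(\theta_0)=\int_{t_1}^\tau f(t,0)\,dt$. On $[t_1,\tau]$, the weight $1/\Omega$ and its first two $\theta$-derivatives are bounded. A further expansion shows that $\hat\lambda_1$ is asymptotically linear, with the bounded mean-zero influence function
$$\frac1{p_1}\Big[Q_iI(T_i\ge t_1)\Big\{\frac{D_i\ell_0(X_i)}{\Omega(T_i,\theta_0)}-\lambda_1(1-D_i)\Big\}+\nabla\mu(\theta_0)^\top\xi_i\Big]. \tag{D.1}$$
The central limit theorem completes the proof. By the same uniform convergence, the sample variance of the plug-in version of (D.1) is consistent. ∎
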